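# A Short Completeness Proof for Possibilistic Logic Programming with Fuzzy Propositional Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Alsinet and Godo showed that, for necessity-weighted Horn clauses over Gödel logic, a weighted modus ponens computes the maximum degree to which a program entails a goal. In this paper (i) we give a direct, self-contained proof of their theorem, in which completeness follows from one possibility distribution supported on at most two Boolean interpretations; (ii) we note that the same proof covers infinite programs, once the degree of deduction is read as a supremum; and (iii) using the strong completeness of Gödel logic, we extend the equality of degrees to the Hilbert-style system for arbitrary weighted formulas, provided that the premises of positive weight have a common Gödel model. This proviso cannot be dropped.

## 1 INTRODUCTION

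Weights have been attached to the rules of logic programs in order to express degrees of truth [van Emden, 1986] and degrees of certainty [Nicolas et al., 2006]. The possibilistic Gödel logic PGL of [Alsinet and Godo, 2000] handles vagueness and uncertainty together: propositions take truth values in $[0,1]$, and weights bound their necessity from below. The main theorem of that paper (its Theorem 3) states that, for a program $P$ and a goal $q$, the semantic degree $\|q\|_P$ equals the degree $|q|_P$ obtained by modus ponens. It was later used as a basis for possibilistic argumentation [Chesñevar et al., 2004].

Our main objective is to simplify the proof of this theorem. The original proof is an induction on the number of clauses. It has to follow how entailment degrees change when a clause is removed, and for this it relies on four propositions whose proofs are deferred, for their length, to a separate report. The usual approach in Boolean possibilistic logic [Dubois et al., 1994] goes instead through the least specific possibility distribution and the completeness of the underlying unweighted calculus.

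Neither device is needed, because the model that bounds $\|q\|_P$ may depend on $q$. Let $d=|q|_P$. Give possibility $1$ to the interpretation in which every variable is true. Give possibility $1-d$ to the interpretation in which the true variables are those deducible with a weight above $d$. The resulting distribution satisfies $P$ and gives $q$ necessity exactly $d$. Checking these two facts is the whole completeness proof.

A secondary objective is to see how far this construction reaches outside the Horn fragment, where Alsinet and Godo left completeness as a question.

Sections 2 and 3 recall the many-valued and the possibilistic semantics. Section 4 proves the main theorem, without appeal to any outside result. Section 5 treats arbitrary formulas, and Section 6 compares the proof with earlier ones and identifies the ideas it borrows.

## 2 GÖDEL SEMANTICS

Formulas of Gödel logic G are generated from countably many propositional variables and the constant $\bar 0$ by the connectives $\wedge$ and $\to$. An *interpretation* $I$ gives each variable a value in $[0,1]$, and evaluates the remaining formulas by

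$$I(\bar 0)=0,\qquad I(\varphi\wedge\psi)=\min(I(\varphi),I(\psi)),$$

$$I(\varphi\to\psi)=\begin{cases}1, & \text{if } I(\varphi)\le I(\psi)\\ I(\psi), & \text{otherwise.}\end{cases}$$

We write $\mathcal I$ for the set of all interpretations. An interpretation is *Boolean* if it takes only the values $0$ and $1$, in which case these rules are the classical truth tables.

## 3 POSSIBILISTIC SEMANTICS OVER GÖDEL LOGIC

The notions in this section and the next are those of [Alsinet and Godo, 2000]. A *weighted formula* is a pair $(\varphi,\alpha)$ with $\alpha\in[0,1]$.

**Definition 1 (Possibilistic model and necessity)** *A possibilistic model is a map $\pi:\mathcal I\to[0,1]$ that is normalized, i.e. takes the value $1$. The necessity of $\varphi$ under $\pi$ is*

$$N([\varphi]\mid\pi)=\inf_{I\in\mathcal I}\big(\pi(I)\Rightarrow I(\varphi)\big),$$

*where $x\Rightarrow y$ equals $1$ when $x\le y$, and $1-x$ when $x>y$.*

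**Definition 2 (Satisfaction and entailment)** *We write $\pi\models(\varphi,\alpha)$ when $N([\varphi]\mid\pi)\ge\alpha$. For a set $\Gamma$ of weighted formulas, $\pi\models\Gamma$ means that $\pi$ satisfies each member of $\Gamma$, and $\Gamma\models(\varphi,\alpha)$ means that $\pi\models(\varphi,\alpha)$ for every possibilistic model $\pi\models\Gamma$.*

The inequality $(x\Rightarrow y)\ge\alpha$ holds exactly when $x\le y$ or $x\le 1-\alpha$. Hence

$$\pi\models(\varphi,\alpha)\quad\text{iff}\quad I(\varphi)\ge\pi(I)\ \text{ for all } I \text{ with } \pi(I)>1-\alpha. \tag{1}$$

The soundness of modus ponens is known, and we include the short check.

**Proposition 1 (Soundness of modus ponens)** *Let $k\ge1$. If $\pi$ satisfies $(\varphi_1\wedge\dots\wedge\varphi_k\to\psi,\gamma)$ and $(\varphi_1,\beta_1),\dots,(\varphi_k,\beta_k)$, then it satisfies $(\psi,\alpha)$, where $\alpha=\min(\gamma,\beta_1,\dots,\beta_k)$.*

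*Proof:* Write $\varphi$ for the conjunction, and let $\pi(I)>1-\alpha$. By (1), applied to each premise, both $I(\varphi)$ and $I(\varphi\to\psi)$ are at least $\pi(I)$. Either $I(\psi)\ge I(\varphi)$ or $I(\psi)=I(\varphi\to\psi)$. In both cases $I(\psi)\ge\pi(I)$, and (1) gives the claim. □

## 4 COMPLETENESS FOR THE LOGIC PROGRAMMING LANGUAGE

**Definition 3 (PGL clause)** *A PGL clause is a weighted formula $(p_1\wedge\dots\wedge p_k\to r,\gamma)$, where $k\ge0$ and $p_1,\dots,p_k,r$ are variables, not necessarily distinct. Its formula is called a rule if $k\ge1$. If $k=0$, the formula is just $r$ and is called a fact. A program is a set of PGL clauses, and a goal is a variable.*

The calculus has one axiom scheme and one inference rule.

**Axiom:** $(\varphi,0)$, for every fact or rule $\varphi$.

**Generalized modus ponens:**

$$\frac{(p_1\wedge\dots\wedge p_k\to r,\gamma)\qquad(p_1,\beta_1)\quad\cdots\quad(p_k,\beta_k)}{(r,\min(\gamma,\beta_1,\dots,\beta_k))}$$

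We write $P\vdash^*(q,\alpha)$ if $(q,\alpha)$ is obtained from clauses of $P$ and axioms by finitely many applications of this rule.

**Definition 4 (Maximum degrees of entailment and of deduction)** *For a program $P$ and a goal $q$,*

$$\|q\|_P=\sup\{\alpha\mid P\models(q,\alpha)\},\qquad |q|_P=\sup\{\alpha\mid P\vdash^*(q,\alpha)\}.$$

Both sets contain $0$. Every weight in a deduction is $0$ or a weight occurring in $P$. So, for a finite program, the second supremum is a maximum, and $|q|_P$ is exactly the degree defined by Alsinet and Godo.

**Theorem 1 (Completeness)** *For every program $P$, finite or infinite, and every goal $q$, we have $\|q\|_P=|q|_P$.*

*Proof:* Let $d=|q|_P$. Every model satisfies the axioms, so Proposition 1 gives $\|q\|_P\ge d$. For the converse it suffices to find $\pi\models P$ with $N([q]\mid\pi)=d$, since then $P\models(q,\alpha)$ forces $\alpha\le d$.

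Define two Boolean interpretations by setting, for every variable $p$,

$$I_1(p)=1,\qquad I_0(p)=\begin{cases}1, & \text{if } P\vdash^*(p,\beta)\text{ for some }\beta>d\\ 0, & \text{otherwise.}\end{cases}$$

By the choice of $d$ we have $I_0(q)=0$, and so $I_0\ne I_1$. Let $\pi(I_1)=1$, let $\pi(I_0)=1-d$, and let $\pi$ vanish elsewhere. Every fact or rule $\varphi$ has value $1$ in $I_1$, and therefore

$$N([\varphi]\mid\pi)=\big((1-d)\Rightarrow I_0(\varphi)\big)=\begin{cases}1, & \text{if } I_0(\varphi)=1\\ d, & \text{if } I_0(\varphi)=0.\end{cases} \tag{2}$$

In particular, $N([q]\mid\pi)=d$.

Suppose that $\pi$ does not satisfy some clause $(p_1\wedge\dots\wedge p_k\to r,\gamma)$ of $P$. By (2), $\gamma>d$ and the formula of the clause is false in $I_0$. That is, $I_0(p_i)=1$ for all $i$, while $I_0(r)=0$. Each $p_i$ is then deducible with a weight above $d$. So is $r$, by one application of modus ponens, or by the clause itself if $k=0$. This contradicts $I_0(r)=0$. Hence $\pi\models P$. □

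Notice that recursive rules, cycles, and the values $d=0$ and $d=1$ require no separate treatment. For $d=1$, the second line of (2) reads $(0\Rightarrow0)=1$. Notice also that one interpretation would not be enough when $0<d<1$, because a normalized distribution with a one-point support yields only the necessities $0$ and $1$.

**Example 1** *Consider the cyclic program*

$$P=\{(a,0.8),\ (b,0.5),\ (a\to b,0.6),\ (a\wedge b\to c,0.9),\ (c\to b,1)\}.$$

*Two applications of modus ponens give $(c,0.6)$. The only variable deducible with a weight above $0.6$ is $a$. Thus, for the goal $c$, we have $d=0.6$, the interpretation $I_0$ makes only $a$ true, and $\pi(I_0)=0.4$. By (2), the five formulas of $P$ have necessities $1$, $0.6$, $0.6$, $1$ and $1$, so $\pi\models P$. The goal has necessity $0.6$, which confirms that $\|c\|_P=0.6$.*

## 5 ALLOWING ARBITRARY FORMULAS

Nothing in this section is needed for Theorem 1. The Hilbert-style system of [Alsinet and Godo, 2000] has as axioms all pairs $(\varphi,0)$, together with the axioms of G with weight $1$. Its rules are modus ponens, which takes $(\varphi\to\psi,\gamma)$ and $(\varphi,\beta)$ to $(\psi,\min(\gamma,\beta))$, and weakening, which lowers a weight. We denote provability in this system by $\vdash_{PG}$.

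Here we use one published result, the *strong completeness of G* [Hájek, 1998, Section 4.2]. If $\varphi$ cannot be derived by modus ponens from a set of formulas $T$ and the axioms of G, then some interpretation gives value $1$ to all of $T$ and a value below $1$ to $\varphi$. Conversely, the axioms of G have value $1$ in every interpretation.

**Theorem 2** *Let $\Gamma$ be a set of weighted formulas. Assume that some interpretation $I_1$ has $I_1(\psi)=1$ for all $(\psi,\gamma)\in\Gamma$ with $\gamma>0$. Then, for every formula $\varphi$,*

$$\sup\{\alpha\mid\Gamma\models(\varphi,\alpha)\}=\sup\{\alpha\mid\Gamma\vdash_{PG}(\varphi,\alpha)\}.$$

*Proof:* Let $d$ be the right-hand side. Every model satisfies the axioms, weakening preserves satisfaction, and so does modus ponens by Proposition 1. The left-hand side is therefore at least $d$, and we may assume $d<1$.

Let $T$ be the set of formulas provable from $\Gamma$ with a weight above $d$. It contains the axioms of G, is closed under modus ponens, and omits $\varphi$. By strong completeness, some interpretation $J$ equals $1$ on $T$ and has $J(\varphi)<1$. Put $h(1)=1$, and $h(x)=(1-d)x$ for $x<1$. The map $h$ is strictly increasing and fixes $0$ and $1$, so it commutes with the truth functions of Section 2. Thus $I_0=h\circ J$ is an interpretation that equals $1$ on $T$ and has $I_0(\varphi)<1-d$.

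Let $\pi$ be $1$ at $I_1$, $1-d$ at $I_0$, and $0$ elsewhere, taking the value $1$ if $I_0=I_1$. Since $x\Rightarrow y$ is non-increasing in $x$, every formula $\psi$ satisfies

$$N([\psi]\mid\pi)=\min\big(1\Rightarrow I_1(\psi),\ (1-d)\Rightarrow I_0(\psi)\big).$$

Take $(\psi,\gamma)\in\Gamma$ with $\gamma>0$. The first term is $1$. The second is always at least $d$, and it equals $1$ if $\gamma>d$, because then $\psi\in T$. Hence $\pi\models\Gamma$. For $\psi=\varphi$ the second term is $d$, so $N([\varphi]\mid\pi)\le d$. The left-hand side is therefore at most $d$. □

The assumption on $\Gamma$ cannot be omitted.

**Example 2** *Let $\Gamma=\{(\bar0,1/2)\}$. Every normalized $\pi$ has $N([\bar0]\mid\pi)=0$, so $\Gamma$ has no model and entails $(q,1)$ for any variable $q$. On the other hand, induction on proofs shows that a formula provable from $\Gamma$ with a weight above $1/2$ has value $1$ in every interpretation. Hence $q$ is not provable with any such weight. With normalized models, $\vdash_{PG}$ is thus incomplete for unrestricted sets of premises.*

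## 6 RELATED WORK

Theorem 1, for finite programs, is due to [Alsinet and Godo, 2000]. Their proof first expresses $\|q\|_P$ as an infimum over models. It then argues by induction on the size of $P$, distinguishing whether the heaviest non-recursive clause with head $q$ is a fact or a rule. Its four auxiliary propositions concern recursive clauses, two-clause programs, and the effect of deleting a rule on the degrees of its head and of its body.

Two-point distributions with values $1$ and $1-\gamma$, one point being the all-true interpretation, already occur in that proof, and we take this shape of model from it. There the second interpretation lowers the value of $q$ alone, which settles the case of a fact. What we change is the second interpretation: it falsifies at once every variable not deducible above $|q|_P$. This choice removes the induction, the case analysis and all the auxiliary results.

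The choice itself combines two classical ideas. The interpretation $I_0$ of Section 4 is the least Herbrand model, in the sense of [van Emden and Kowalski, 1976], of the clauses with weight above $d$. Cutting a weighted base at a threshold is standard in possibilistic logic [Dubois et al., 1994]. We use these ideas, but no theorem about them, since $I_0$ is defined directly from deducibility.

In the Boolean setting, completeness arguments are usually organized around a canonical distribution, which grades every interpretation by the heaviest formula it violates [Dubois et al., 1994; Hollunder, 1994]. The same construction has recently been used over a paraconsistent logic [Jain and Basu, 2026]. The closest Boolean result is that of [Nicolas et al., 2005; 2006], who show for possibilistic definite programs that a fixpoint operator agrees with a semantics given by a distribution on all sets of atoms.

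One could transfer such a result to PGL by extending Boolean distributions by zero. That route still requires the proof of the Boolean theorem and the identification of its proof procedure with $\vdash^*$. A canonical distribution has the advantage of serving all goals together, but Theorem 1 does not ask for this. For a fixed goal, the infimum defining the necessity reduces to the single term in (2). Since our $I_0$ and $I_1$ are Boolean, the proof also gives the equality of the two degrees under the Boolean semantics, with no change.

Finally, [Dellunde et al., 2011] prove completeness results for logics of necessity over G in a different, two-level modal language. Alsinet and Godo also consider a calculus with fuzzy unification, whose completeness for a restricted class of programs they establish in separate work. Our argument does not address that calculus: once the meanings of the variables are fixed by a context, $I_0$ and $I_1$ need not be admissible interpretations.
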